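# Progressive distillation is sample-optimal with hard labels and batch size one

Claude

*Autonomous unpublished manuscript*

## Abstract

In progressive distillation, a student learns from a teacher's intermediate checkpoints before it learns from the final one. For $k$-sparse parity on $d$ bits, Panigrahi et al. (2024) bounded the student's cost by $\tilde O(2^kk^4d^2\epsilon^{-2})$ samples, using real-valued logits, a large batch and width exponential in $k$. We show that $O(k\log d+\sqrt{k\log(1/\epsilon)}/\epsilon)$ hard labels suffice, at batch size one and width $k+1$. For constant $\epsilon$ this is optimal among all learners that receive one bit per sample. This student prunes each neuron once; without pruning, $O(k^3d/\epsilon)$ samples suffice. The teacher is also trained at batch size one. For fixed $k$, we prove that the same students need $\tilde\Omega(d^{k-1})$ samples from the final teacher alone. This lower bound concerns exact SGD, with small or large steps and no injected noise.

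## 1 Introduction

A trained network can label data for a smaller one (Hinton et al., 2015), but the most accurate network need not give the most useful labels. Panigrahi et al. (2024) explained this by an *implicit curriculum*. On sparse parity, a partly trained teacher is correlated with the individual relevant variables, and a student can use those correlations to find them.

Their main theorem (Theorem 3.2, formally Theorem B.1) turns this into a sample complexity bound. It treats one large-batch step on the teacher's logits. Their experiments use almost hard labels and one sample per step, and they left the analysis at batch size one open. We treat that regime and determine how many samples the student needs.

1. **Progressive distillation is sample-optimal.** A student of width $k+1$ reaches any constant loss from $O(k\log d)$ hard labels. No learner can do so with fewer than $\Omega(k\log(d/k))$.
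2. **The separation from one-shot distillation holds for online SGD.** A teacher trained at batch size one supplies the required checkpoint. Given only its final hard labels, the same student algorithm needs $\tilde\Omega(d^{k-1})$ samples.

| | Supervision | Batch | Width | Student samples |
|---|---|---|---|---|
| Panigrahi et al. (2024) | logits | large | $\tilde\Theta(2^kk)$ | $\tilde O(2^kk^4d^2/\epsilon^2)$ |
| Gupta and Karmalkar (2025) | hidden layer | large | $\tilde\Theta(2^kk)$ | $\tilde O(2^{O(k)}\mathrm{poly}(d)/\epsilon^2)$ |
| Plain student (here) | hard labels | 1 | $k+1$ | $O(k^3d/\epsilon)$ |
| Pruned student (here) | hard labels | 1 | $k+1$ | $O(k\log d+\sqrt{k\log(1/\epsilon)}/\epsilon)$ |
| Any student | hard labels | any | any | $\Omega(k\log(d/k))$ |

**Related works.** The closest follow-up is by Gupta and Karmalkar (2025). They replace the intermediate checkpoint by a random projection of the teacher's hidden layer, whereas our students see only predicted classes. Both earlier papers build on the large-batch analysis of Barak et al. (2022). Abbe, Cornacchia and Lotfi (2023) obtain a curriculum for parity by changing the input distribution, which we keep uniform.

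The one-shot lower bound in the two distillation papers rests on statistical query hardness for noisy gradients (Edelman et al., 2023). Such hardness does not in general transfer to SGD on single samples (Abbe and Sandon, 2020). Barzilai and Shamir (2026) bound exact SGD directly, under an upper bound on the step size, and obtain the exponent $k-1$ for Gaussian inputs. On the cube, a neuron's pre-activation may concentrate on a lattice, and this must be controlled throughout training. Appendix A credits the techniques that we borrow.

**Outline.** Section 2 fixes the setting, Section 3 presents the results, and Section 4 discusses their limits. Appendix B contains the formal theorem and all proofs.

## 2 Preliminaries

**Definition 2.1 (sparse parity).** Let $S\subset[d]$ be unknown, of even size $k\ge2$. The input $x$ is uniform on $\{\pm1\}^d$ and its label is $y=\chi_S(x):=\prod_{j\in S}x_j$.

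All models have the form $f(x)=\sum_{i=1}^m a_i\sigma(\langle w_i,x\rangle+b_i)$, where $\sigma$ is the ReLU. The *hard label* of $f$ is $+1$ if $f(x)>0$ and $-1$ otherwise. We measure the hinge loss $\mathcal L(f)=\mathbb E(1-yf(x))_+$. It is at least the error rate of the hard labels, and at least $1-\mathbb E[yf(x)]$.

Training has two stages, first for the hidden layer and then for the output layer. Every step uses a fresh input. *One-shot distillation* takes its labels from the final teacher in both stages. *Progressive distillation* takes them from an intermediate checkpoint in the first stage.

We study two versions of the algorithm. The *plain* version is layer-wise online SGD. In the *pruned* version, a neuron stops training once one of its weights reaches a threshold, and keeps only the signs of its $k$ largest weights. The pruned student also uses a fixed, target-independent preconditioner in its output layer.

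## 3 The sample complexity of distilling sparse parity

### 3.1 A curriculum in the hard labels

**(R1) An online teacher passes through a majority vote on the support.** Train the teacher with the pruned algorithm, and save the pruned network when its first neuron stops. We prove that the hard labels of this checkpoint are

$$h_v(x)=2\cdot\mathbf 1\{\langle v,x\rangle>0\}-1$$

for some $v\in\{0,\pm1\}^d$ with support $S$. Their correlation with each relevant variable has magnitude at least $1/\sqrt{2k}$. By Parseval's identity, no labels in $[-1,1]$ can exceed $1/\sqrt k$ on all $k$ variables.

### 3.2 The curriculum gives the optimal sample complexity

**(R2) Progressive distillation needs $\Theta(k\log d)$ samples, and one-shot distillation needs $\tilde\Theta(d^{k-1})$.**

**Theorem 3.1 (informal version of Theorem B.3).** *Let $d$ be large in terms of $k$, and let the student see only hard labels of the teacher in (R1).*

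1. *With progressive distillation, a pruned student of width $k+1$ reaches loss $\epsilon$ from $O(k\log d+\sqrt{k\log(1/\epsilon)}/\epsilon)$ samples. A plain student of the same width does so from $O(k^3d/\epsilon)$ samples.*
2. *Every student needs $\Omega(k\log(d/k))$ samples, whichever checkpoints it uses.*
3. *With one-shot distillation, both students still have loss $1-o(1)$ after $d^{k-1}/\mathrm{polylog}(d)$ samples.*

*Proof sketch.* On the intermediate labels, the expected update of each student neuron is almost a constant multiple of $v$. After $O(k\log d)$ steps this drift exceeds the noise in every coordinate. All neurons then prune to the same vector, so $k+1$ of them suffice. The second stage only has to learn the label at each likely value of $\langle v,x\rangle$. Part 2 is a counting argument.

For part 3, split the coordinates into $k$ windows, each containing one element of $S$. Suppose a neuron's weights look like independent random walks in $k-1$ of the windows. Each of these damps the signal reaching the last window by a factor $\tilde O(d^{-1/2})$. The last window then also looks like independent random walks, for about $d^{k-1}$ steps. A stopping time closes this circular argument. ∎

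*Remark.* The student's guarantee is not tied to our teacher. Under the checkpoint hypothesis of Panigrahi et al., it reduces their bound to $O(k^2\log d+\sqrt{k\log(1/\epsilon)}/\epsilon)$, again at width $k+1$ and batch size one (Remark B.4).

## 4 Discussions

**Scope.** As in the earlier analyses, $k$ is even, training is layer-wise, and the hinge loss stays in its linear range during the first stage. Our teacher differs from that of Panigrahi et al. by its Gaussian initialization and its pruning step. The pruned student's bound has absolute constants and needs only $d\ge Ck^4\log d$. The teacher's guarantee and the one-shot bound are asymptotic in $d$ for fixed $k$. We do not analyze joint training of the layers.

**Imperfect teachers and logits.** Our final teacher is exact. If a final teacher errs with probability $\epsilon_{\mathcal T}$, our lower bound is the minimum of $\tilde\Omega(d^{k-1})$ and $\Omega(1/\epsilon_{\mathcal T})$. We do not prove the dependence $\epsilon_{\mathcal T}^{-2}$ that Panigrahi et al. argue for with noisy gradients.

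Some restriction on the teacher's outputs is necessary. The function $2\chi_S(x)+\frac1k\sum_{j\in S}x_j$ has zero hinge loss, yet Theorem B.3(b) recovers $S$ from $O(k^2\log d)$ of its logits.

# Appendix

## A Overview of the appendix

Appendix B states the algorithm and the formal theorem. Section B.1 compares SGD with a random walk, Section B.2 treats the teacher, and Section B.3 treats the student.

### A.1 Additional related works

**Learning with online SGD.** Splitting online SGD into a drift and a martingale follows Ben Arous et al. (2021). Our first stage uses small output weights, zero biases and a box constraint. It is modeled on Abbe, Boix-Adserà and Misiakiewicz (2023), who work with Gaussian inputs. On the cube, Glasgow (2024) treats $k=2$, and Kou et al. (2024) treat large-batch sign SGD. Recovering a sparse vector from its correlations with one-bit measurements is standard in compressed sensing (Plan and Vershynin, 2013). Lemma B.9 combines the classical perceptron argument with the folklore ReLU representation of parity.

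**Lower bounds.** Comparison with a signal-free trajectory appears in Abbe and Sandon (2020). Shoshani and Shamir (2025) combine it with Fourier bounds for halfspaces, for gradient descent with injected Gaussian noise. Without that noise the full trajectory reveals $S$, so we compare one window of coordinates at a time.

## B Proofs of results in Section 3

**Algorithm 1 (two-stage online SGD).** Each step draws a fresh $x$ and receives a label $\tilde y\in[-1,1]$.

*Initialization.* Draw independent $w_i\sim N(0,I_d)$. Set $b_i=0$ and $a_i=\rho$. Given the initial weights, choose $\rho>0$ small enough that $|f|<1$ throughout the first stage.

*First stage.* For $T_1$ steps, update each unfrozen neuron by

$$w_i\leftarrow w_i+\eta\,\mathbf 1\{\langle w_i,x\rangle>0\}\,\tilde yx .$$

This is SGD on $(1-\tilde yf(x))_+$ with learning rate $\eta/\rho$.

- *Pruned version.* As soon as $\|w_i\|_\infty\ge R$, freeze neuron $i$. Replace its $k$ weights of largest magnitude by their signs, and the others by zero. Neurons still unfrozen at the end of the stage are removed.
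- *Plain version.* Nothing is frozen. At the end of the stage, all $w_i$ are multiplied by one positive scalar.

*Second stage.* Set $a=0$ and $b_i=k+2-2l_i$, where $l_i=(i-1)\bmod(k+1)$. Let $\phi(x)$ be the vector of hidden activations. For $T_2$ steps, with a fixed matrix $H$, update

$$a\leftarrow a+\mathbf 1\{\tilde yf(x)<1\}\,\tilde yH\phi(x).$$

The pruned version returns the last iterate. The plain version returns the average of the iterates at which gradients were evaluated.

The teacher's *intermediate checkpoint* is taken when its first neuron freezes, with the unfrozen neurons removed. Simultaneous freezings are processed in order of index.

**Conditions on the labels and the schedule.** The pruned student needs only the following property of its first teacher.

**Definition B.1.** Let $\gamma>0$ and $\lambda\ge1$. For labels $\tilde y\in[-1,1]$, put $h(x)=\mathbb E[\tilde y\mid x]$ and $\hat h_j=\mathbb E[h(x)x_j]$. The labels form a *$(\gamma,\lambda)$-curriculum* if

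- $\gamma\le|\hat h_j|\le\lambda\gamma$ for $j\in S$, and $|\hat h_j|\le\gamma/2$ for $j\notin S$;
- $h(x)+h(-x)$ depends only on $x_S$.

The lower bound allows a more general first stage. Until it is frozen, a neuron that has seen $t$ samples may have any weight vector of the form

$$w_t=\beta_{t,0}\,g+\sum_{s=1}^t\beta_{t,s}\alpha_sz_s,\qquad \alpha_s=\mathbf 1\{\langle w_{s-1},x_s\rangle>0\},\quad z_s=\tilde y_sx_s. \tag{1}$$

Here $g\sim N(0,I_d)$, and the *schedule* $\beta_t=(\beta_{t,0},\dots,\beta_{t,t})$ is deterministic. Put $L=\lceil\log^2d\rceil$ and $\omega=e^{-L^2}$.

**Definition B.2.** A schedule is *regular* if, for every $t\le T_1$, we have $\beta_{t,0}\ne0$ and at least one of the following holds:

1. $|\beta_{t,0}|\ge\omega\|\beta_t\|_2$;
2. among the numbers $|\beta_{t,s}|$ with $s\ge1$, there are $L$ that are at least $\omega\|\beta_t\|_2$ and differ pairwise by factors of at least 3.

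Lemma B.11 shows that this covers SGD with large steps, mini-batches, momentum or weight decay.

**Theorem B.3.** *Let $k\ge2$ be even and $\epsilon,\delta\in(0,1/2)$. The student's second stage uses the final teacher's hard labels, whose error rate is denoted $\epsilon_{\mathcal T}$. Parts (a)–(c) use batch size one, and their hyperparameters do not depend on $S$.*

**(a) Teacher.** *Let $d\ge d_0(k,\delta)$. Run the pruned algorithm on true labels, with width $O(2^kk\log(k/\delta))$ and $O(d^{k-1}\log^{12}d)$ samples. With probability at least $1-\delta$, the final network has zero loss, and the intermediate checkpoint has hard labels $h_v$ for some $v\in\{0,\pm1\}^d$ with support $S$. These labels form a $(\gamma_k,1)$-curriculum, where $\gamma_k=2^{-k}\binom k{k/2}\ge(2k)^{-1/2}$.*

**(b) Pruned student.** *Suppose the first-stage labels form a $(\gamma,\lambda)$-curriculum, and $d\ge C\lambda^4k^2\gamma^{-2}\log(d/\delta)$ for an absolute constant $C$. Take width $k+1$ and*

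$$T_1=O\big(\lambda^2\gamma^{-2}\log(d/\delta)\big),\qquad T_2=O\big(\sqrt{k\log(1/\epsilon)}/\epsilon\big).$$

*With probability at least $1-\delta$ over the first stage, all neurons have support $S$, and the expected final loss is at most $\epsilon+4\epsilon_{\mathcal T}$. For the teacher in (a), $T_1=O(k\log(d/\delta))$ and $\epsilon_{\mathcal T}=0$.*

**(c) Plain student.** *Given the two checkpoints in (a), a plain student of width $k+1$, with $H$ a multiple of the identity, reaches expected loss $\epsilon$ from $O(k^3d/\epsilon)$ samples.*

**(d) Optimality.** *Suppose a learner receives one bit for each of $N$ inputs, from arbitrary teachers. If for every $S$ it reaches loss below $1/4$ with probability at least $1/2$, then $N\ge\log_2\binom dk-1$.*

**(e) One-shot distillation.** *Fix $k$ and let $d\to\infty$. Use the final hard labels in both stages, any regular schedule, and*

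$$T_1+T_2\le T_*:=d^{k-1}/\log^{4k+5}d .$$

*Each of the following holds with probability at least $1-o(1)-(T_1+T_2)\epsilon_{\mathcal T}$.*

- *A pruned student of width $o(d)$, with any $R$, has loss at least 1 for every choice of biases and output weights.*
- *A plain student of width $d^{O(1)}$, with $H=\eta_2I$ and $\eta_2\sum_i(\|w_i\|_2^2+b_i^2)\le1$, has loss at least $1-o(1)$.*

The exponent in (e) is tight, since a one-shot student of an exact teacher can repeat the run in (a).

**Remark B.4.** The symmetric initialization of Panigrahi et al. makes their first-stage checkpoint an odd function. By their Lemma B.2, this function is bounded by $O(1)$ and has degree-one coefficients $O(1/k)$. Their theorem assumes the conclusions of their Corollary B.6, under which these coefficients have magnitude $\Omega(1/k)$ on $S$ and $O(1/(kd))$ elsewhere. The logits, divided by a constant, then form an $(\Omega(1/k),O(1))$-curriculum. Thus (b) applies with $T_1=O(k^2\log(d/\delta))$. None of our proofs uses their results.

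**Notations.** In Sections B.1, B.2 and B.3.3, $k$ is fixed, $d$ is large, and constants may depend on $k$. An event is *negligible* if its probability is $e^{-\Omega(L)}$. A union of polynomially many negligible events is negligible.

Partition $[d]\setminus S$ into blocks $B_j$, indexed by $j\in S$, each of size at least $n=\lfloor d/k\rfloor-1$. Set

$$\kappa=\omega^2,\qquad K=d^k/\kappa,\qquad \bar w_t=w_t/\|\beta_t\|_2,\qquad Q_B(w)=\sup_{b\in\mathbb R}\mathbb P_z\big(|b+\langle w_B,z_B\rangle|\le\kappa\big),$$

where $z$ is uniform on the cube.

Neurons do not interact in the first stage. We therefore study one at a time, continuing (1) past its freezing time. For fixed labels, $w_t-\beta_{t,0}g$ takes finitely many values. Hence, almost surely, $\langle w_t,x\rangle\neq0$ for all $x$, and the $|w_{t,j}|$ are distinct.

Besides the usual bounds for independent sums, we use four standard facts.

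- **Azuma.** If a process has increments bounded by $c$, its martingale part leaves $[-u,u]$ within $T$ steps with probability at most $2e^{-u^2/(2Tc^2)}$.
- **Khintchine.** A linear combination $Z$ of independent signs and standard Gaussians has $\|Z\|_p\le\sqrt p\,\|Z\|_2$ for $p\ge2$.
- **Erdős (1945).** If at least $N$ entries of $w$ have magnitude at least $1/2$, then $\langle w,z\rangle$ lies in a given open unit interval with probability at most $N^{-1/2}$.
- **Vershynin (2018, Theorem 4.4.5).** A random $T\times d$ sign matrix with $T\le d$ has operator norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$.

### B.1 Comparison with a random walk

In this section the labels are the true ones. Because $k$ is even, $x\mapsto\chi_S(x)x$ is an involution of the cube that preserves $\chi_S$. So $z_t$ is uniform given the past, and

$$2\alpha_t-1=\chi_S(z_t)\operatorname{sgn}\langle w_{t-1},z_t\rangle. \tag{2}$$

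For $J\subseteq[d]$, define

$$\mu_J(w)=\max_u\Big|\mathbb E\big[\chi_S(z)\operatorname{sgn}\langle w,z\rangle\ \big|\ z_J=u\big]\Big| .$$

Let $\mathbb P_0$ be the law of (1) when the gates $\alpha_s$ are replaced by fair bits, independent of everything else. Under $\mathbb P_0$, given the gates, the coordinates of $(w_t)_t$ are independent and identically distributed processes.

**Lemma B.5 (change of measure).** *Let $\tau$ be a stopping time such that $\mu_J(w_s)\le\Delta$ for all $s<\tau$. Let $E$ be an event determined by $(w_{s,J})_{s\le t}$. Then, for $p>1$,*

$$\mathbb P(E,\ \tau\ge t)\le e^{pt\Delta^2/2}\,\mathbb P_0(E)^{1-1/p}.$$

*Proof.* Let $Y_s=(\alpha_s,z_{s,J})$ for $s\le\tau$. For $s>\tau$, let $Y_s$ be a fresh uniform element of $\{0,1\}\times\{\pm1\}^J$.

By (2), given the whole past, $Y_s$ has density in $[1-\Delta,1+\Delta]$ with respect to the uniform law. By averaging, so does its density $r_s$ given only $(g_J,Y_1,\dots,Y_{s-1})$. Under the uniform law $r_s$ has mean 1. Since $r^p\le e^{p(r-1)}$, Hoeffding's lemma bounds the conditional mean of $r_s^p$ by $e^{p^2\Delta^2/2}$.

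The likelihood ratio $\prod_{s\le t}r_s$ therefore has $L^p(\mathbb P_0)$ norm at most $e^{pt\Delta^2/2}$. On $\{\tau\ge t\}$, formula (1) computes $(w_{s,J})_{s\le t}$ from $(g_J,Y_1,\dots,Y_t)$. Hölder's inequality gives the claim. ∎

**Lemma B.6 (Fourier inversion).** *Let $A,B\subseteq I\subseteq[d]$ and $Q_B(w)\le d^{-k}$. For every $b$, the expectation $\mathbb E[\chi_A(z)\operatorname{sgn}(b+\langle w_I,z_I\rangle)]$ is within $3d^{-k}$ of*

$$\frac2\pi\int_0^K\operatorname{Im}\big(\mathrm i^{|A|}e^{\mathrm i\theta b}\big)\prod_{j\in A}\sin(\theta w_j)\prod_{j\in I\setminus A}\cos(\theta w_j)\,\frac{d\theta}\theta .$$

*Proof.* The sine integral satisfies

$$\Big|\operatorname{sgn}u-\frac2\pi\int_0^K\frac{\sin\theta u}\theta\,d\theta\Big|\le\min\Big(1,\frac2{K|u|}\Big).$$

For $u=b+\langle w_I,z_I\rangle$, the right side has mean at most $Q_B(w)+2/(K\kappa)\le3d^{-k}$. Finally, $\mathbb E[\chi_A(z)e^{\mathrm i\theta u}]$ factors over the coordinates. ∎

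**Lemma B.7 (small balls).** *For a regular schedule, a fixed $t$ and $|B|\ge n$, the event $Q_B(\bar w_t)>d^{-k}$ is negligible under $\mathbb P_0$.*

*Proof.* Let $W$ be one coordinate of $\bar w_t$, and put $q(\alpha)=\sup_b\mathbb P_0(|W-b|\le\kappa\mid\alpha)$.

In case 1 of Definition B.2, the Gaussian term gives $q(\alpha)\le\kappa/\omega=\omega$. In case 2, suppose $N$ of the $L$ chosen indices have $\alpha_s=1$. The $2^N$ signed sums of their normalized coefficients are at least $\omega>2\kappa$ apart, so $q(\alpha)\le2^{-N}$. In both cases $\mathbb E_0q\le(3/4)^L$.

For independent $z,z'$, we have $Q_B(w)^2\le\mathbb P_{z,z'}(|\langle w_B,z_B-z'_B\rangle|\le2\kappa)$. If $z_i\ne z_i'$ for some $i\in B$, this event confines $w_i$ to an interval of length $2\kappa$ determined by the other weights. Hence $\mathbb E_0Q_B(\bar w_t)^2\le2^{-n}+(3/4)^L$. Apply Markov's inequality. ∎

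We will also use the elementary bound

$$\tfrac12(1+e^{-2V})\le e^{-\min(V,1)/3}\qquad(V\ge0). \tag{3}$$

### B.2 Analysis for the teacher

#### B.2.1 First stage

Take

$$R=L,\qquad\eta=L^{-4}d^{-(k-1)/2},\qquad T_1=L^6d^{k-1}.$$

Then $\eta\sqrt{T_1}=1/L$, so $1\le\|\beta_t\|_2^2\le2$ and the schedule is regular. Let $\varsigma=(-1)^{k/2-1}$. Fix $v^*\in\{0,\pm1\}^d$ with support $S$ and $\prod_{j\in S}v_j^*=\varsigma$.

**Lemma B.8.** *Outside a negligible event, a neuron that freezes has support $S$. Moreover, a neuron with $v_j^*g_j\ge1/k$ for all $j\in S$ does freeze, and its pruned weight is $v^*$.*

*Proof.* **Step 1: the off-support weights.** Call a block $B$ *typical* for $w$ if

$$\|w_B\|_\infty\le\frac R2,\qquad\frac{|B|}2\le\|w_B\|_2^2\le3|B|,\qquad\int_{1/R}^K\prod_{i\in B}|\cos\theta w_i|\,\frac{d\theta}\theta\le d^{-k},\qquad Q_B(w)\le d^{-k}.$$

Under $\mathbb P_0$, each condition fails for $w_t$ with negligible probability:

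- The first two follow from Hoeffding's and Bernstein's inequalities, given the gates.
- For the third, the Gaussian term gives $|\mathbb E_0[\cos2\theta w_{t,i}\mid\alpha]|\le e^{-2\theta^2}$. By (3) and Cauchy–Schwarz, the integral has mean at most $e^{-n/(6R^2)}\log(KR)$.
- The fourth follows from Lemma B.7, since $Q_B(w_t)\le Q_B(\bar w_t)$.

Let $\tau$ be the first time that $\|w_t\|_\infty\ge R$ or some block is atypical. For $t<\tau$, apply Lemma B.6 with $A=S$, $I=[d]\setminus B_j$, and any other block as $B$. Since $e^{-u^2}\le\cos u\le e^{-u^2/2}$ for $|u|\le1$,

$$\mu_{B_j}(w_t)\le\int_0^{1/R}(\theta R)^ke^{-n\theta^2/4}\,\frac{d\theta}\theta+4d^{-k}=O(L^kd^{-k/2}).$$

The square of this bound, multiplied by $T_1$, is $o(1)$. By Lemma B.5 with $p=2$, the event that $\tau\ge t$ and $B_j$ is atypical at time $t$ is negligible. After a union bound, all blocks are typical for all $t\le\min(\tau,T_1)$. In particular, if $\tau\le T_1$ then $\tau$ is the freezing time.

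**Step 2: the drift on the support.** Let $t<\tau$, $w=w_t$ and $j\in S$. By (2), the conditional mean of $\alpha_{t+1}z_{t+1,j}$ is

$$D_j=\tfrac12\mathbb E[\chi_{S\setminus j}(z)\operatorname{sgn}\langle w,z\rangle].$$

Apply Lemma B.6 with $I=[d]$ and $b=0$. Frequencies above $1/R$ contribute at most $d^{-k}$. For $\theta\le1/R$, the product $\psi(\theta)=\prod_{i\notin S}\cos\theta w_i$ lies between $e^{-3d\theta^2}$ and $e^{-d\theta^2/8}$, and

$$\cos(\theta w_j)\prod_{l\in S\setminus j}\sin(\theta w_l)=\theta^{k-1}\prod_{l\in S\setminus j}w_l+O\big((\theta R)^{k+1}\big).$$

Therefore

$$D_j=\varsigma\,\Gamma\prod_{l\in S\setminus j}w_l+O\big(L^{k+1}d^{-(k+1)/2}\big),\qquad\Gamma=\frac1\pi\int_0^{1/R}\theta^{k-2}\psi(\theta)\,d\theta=\Theta\big(d^{-(k-1)/2}\big). \tag{4}$$

The factor $\Gamma$ is the same for all $j\in S$.

**Step 3: the support weights stay balanced.** For $j,l\in S$, the increment of $w_j^2-w_l^2$ is $2\eta\alpha(w_jz_j-w_lz_l)$. Before time $\tau$ it is bounded by $4\eta R$. The main terms of (4) cancel in its conditional mean, so the total drift is $O(L^{k+4}/d)$.

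Outside a negligible event, the martingale part is at most $4\eta R\sqrt{T_1L}=4\sqrt L$, and $g_j^2\le L$ for all $j\in S$. Thus $|w_j^2-w_l^2|\le2L$ up to time $\min(\tau,T_1)$.

At freezing, all off-support weights have magnitude at most $R/2$, so some weight in $S$ has reached $R$. All weights in $S$ then have magnitude at least $\sqrt{R^2-2L}>R/2$. Pruning selects exactly $S$.

**Step 4: growth.** Suppose $v_j^*g_j\ge1/k$ on $S$. Outside a negligible event, the martingale part of each $w_j$ is at most $\eta\sqrt{T_1L}=L^{-1/2}\le1/(2k)$.

Whenever $t<\tau$ and $v_l^*w_l\ge1/(2k)$ on $S$, equation (4) gives $v_j^*D_j\ge c_kd^{-(k-1)/2}$ for some $c_k>0$. By induction, for $t\le\min(\tau,T_1)$,

$$v_j^*w_{t,j}\ge\frac1{2k}+c_k\eta t\,d^{-(k-1)/2}\qquad(j\in S).$$

At $t=T_1$ the right side exceeds $c_kL^2>R$. Hence the neuron freezes, with signs $v^*$. ∎

#### B.2.2 Second stage

For $v\in\{0,\pm1\}^d$ with support $S$, let $\nu(x)=(\langle v,x\rangle+k)/2\in\{0,\dots,k\}$. Then

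$$y=\chi_S(v)(-1)^{\nu(x)},\qquad\sigma(\langle v,x\rangle+k+2-2l)=2(\nu(x)+1-l)_+ . \tag{5}$$

The next lemma allows inexact weights, which the plain student will need.

**Lemma B.9.** *Let $v_i\in\{0,\pm1\}^d$ have support $S$ for every remaining neuron $i$. Suppose one vector $v$ occurs among the $v_i$ with each of the $k+1$ biases. Put*

$$D=\sum_i\|w_i-v_i\|_2^2,\qquad\eta_2=\frac1{16m(k+1)^2},\qquad N_0=\frac{16k}{\eta_2}.$$

*Run the second stage on true labels with $H=\eta_2I$. The average iterate has expected loss at most $N_0/T_2+17kD$. If $D=0$ and $T_2\ge2^{k+1}(N_0+4\log(1/\delta))$, the last iterate has zero loss with probability at least $1-\delta$.*

*Proof.* Let $\phi^0$ be the features computed with the weights $v_i$. Take $c_0=1$, $c_1=-3$ and $c_l=4(-1)^l$ for $l\ge2$. Comparing second differences shows that $\sum_{l=0}^kc_l(\nu+1-l)_+=(-1)^\nu$. By (5), there is therefore a vector $a^\circ$ with $\|a^\circ\|_2^2\le16k$ and $\langle a^\circ,\phi^0(x)\rangle=2y$.

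Let $e(x)=\|\phi(x)-\phi^0(x)\|_2$. Then $\mathbb Ee^2\le D$ and $\eta_2\|\phi^0\|_2^2\le1/4$. An update changes $\|a-a^\circ\|_2^2/\eta_2$ by

$$2yf-2y\langle a^\circ,\phi\rangle+\eta_2\|\phi\|_2^2\ \le\ 2yf-4+8\sqrt k\,e+\tfrac12+e^2\ \le\ -2(1-yf)-1+33ke^2 .$$

Steps without an update have zero loss. Summing over the steps, taking expectations and using convexity gives the first claim.

If $D=0$, the same inequality allows at most $N_0$ updates. The network then depends only on $x_S$. An iterate with positive loss is updated with probability at least $2^{-k}$, and one with zero loss never changes. So the failure probability is at most $\mathbb P(\mathrm{Bin}(T_2,2^{-k})\le N_0)\le\delta$. ∎

**Proof of Theorem B.3(a).** A neuron meets the initial condition of Lemma B.8 with probability at least $2^{-k}(1-0.8/k)^k\ge2^{-k-2}$. Take $m=(k+1)\lceil2^{k+2}\log(4(k+1)/\delta)\rceil$. With probability at least $1-\delta/4$, each bias is assigned to such a neuron.

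Lemma B.8, and Lemma B.9 with $\delta/4$, now give zero final loss. The length $T_2$ does not depend on $d$. The first frozen neuron has some weight $v$ with support $S$. So the intermediate checkpoint is $\rho\,\sigma(\langle v,x\rangle)$, whose hard labels are $h_v$.

This function depends only on $x_S$. For $j\in S$,

$$v_j\,\mathbb E[h_v(x)x_j]=\mathbb P\Big(\sum_{l\in S\setminus j}v_lx_l=1\Big)=\gamma_k .\qquad∎$$

### B.3 Analysis for the student

#### B.3.1 Progressive distillation

**Proof of Theorem B.3(b).** All constants in this proof are absolute. Put $\ell=\log(d/\delta)$ and

$$G=9\sqrt\ell,\qquad R=6\lambda G,\qquad T_1=\lceil C_1\lambda^2\gamma^{-2}\ell\rceil,\qquad\eta=\frac{14\lambda G}{\gamma T_1}.$$

Choose $C_1$ large, and then $C$ large in terms of $C_1$. Then $\eta\sqrt{T_1}\le126/\sqrt{C_1}$ is small, $T_1\le d$, and $k+1\le d/10$.

**Step 1: many weights stay away from zero.** Let $X$ be the matrix of first-stage inputs. With probability at least $1-2e^{-d}$, every neuron satisfies

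$$\|w_t-g\|_2\le\eta\sqrt{T_1}\,\|X\|_{\mathrm{op}}\le\sqrt{d/40}\qquad(t\le T_1).$$

So at any time, at most $d/10$ of its weights have moved by more than $1/2$.

With probability at least $1-(k+1)e^{-\Omega(d)}$, every neuron starts with at least $0.3d$ weights of magnitude at least 1. On both events, every neuron always has at least $d/5$ weights of magnitude at least $1/2$. The two events fail with total probability at most $\delta/2$.

**Step 2: the drift is nearly constant.** Let $h_{\mathrm e}$ be the even part of $h$. The function $x_j\operatorname{sgn}\langle w,x\rangle$ is even, so

$$\mathbb E\big[\tilde y\,\mathbf 1\{\langle w,x\rangle>0\}x_j\big]=\tfrac12\hat h_j+\tfrac12\mathbb E\big[h_{\mathrm e}(x)\,x_j\operatorname{sgn}\langle w,x\rangle\big]. \tag{6}$$

Condition on $x_{S\cup\{j\}}$, which fixes $h_{\mathrm e}(x)x_j$. Before freezing, $\langle w,x\rangle=b+U$, where $|b|\le(k+1)R$. Here $U$ is a signed sum with at least $d/10$ coefficients of magnitude at least $1/2$. By symmetry and Erdős's inequality,

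$$|\mathbb E\operatorname{sgn}(b+U)|\le\mathbb P(|U|\le|b|)=O(kR/\sqrt d).$$

Over the whole stage, the last term of (6) thus moves $w_j$ by at most

$$O\big(\eta T_1kR/\sqrt d\big)=O\big(\lambda^2G^2k/(\gamma\sqrt d)\big)\le G/3 .$$

**Step 3: pruning finds the support.** By Gaussian tails and Azuma's inequality, all initial weights and all martingale parts have magnitude at most $G/3$, except with probability $4d^2e^{-G^2/18}\le\delta/2$. Hence, for $t\le T_1$ up to and including the freezing time,

$$\|w_t-\tfrac12\eta t\,\hat h\|_\infty\le G .$$

Since $\frac12\eta T_1\gamma=7\lambda G\ge R+G$, every neuron freezes. At its freezing time $t$ we have $\frac12\eta t\lambda\gamma\ge R-G$, so $\eta t\gamma\ge10G$. Therefore

$$\min_{j\in S}|w_{t,j}|\ge\tfrac12\eta t\gamma-G>\tfrac14\eta t\gamma+G\ge\max_{j\notin S}|w_{t,j}| .$$

All neurons prune to the same vector $v$, which has support $S$ and entries $v_j=\operatorname{sgn}\hat h_j$ there.

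**Step 4: the output layer.** Index the neurons by $l=0,\dots,k$. Let $M$ be the second-difference matrix,

$$(M\phi)_l=\tfrac12(\phi_l-2\phi_{l+1}+\phi_{l+2}),\qquad\phi_{k+1}=\phi_{k+2}=0,$$

and take $H=M^\top M$. By (5), $(M\phi(x))_l=\mathbf 1\{\nu(x)=l\}$.

Writing $a=M^\top c$, we get $f(x)=c_{\nu(x)}$. A step adds $\tilde y$ to $c_{\nu(x)}$ unless that entry already equals $\tilde y$. So every $c_l$ stays in $\{0,\pm1\}$. It equals the true label whenever the last two labels seen at level $l$ were correct.

Let $p_l=\mathbb P(\nu=l)$. Let $\epsilon_l$ be the teacher's error rate given $\nu=l$, so that $\sum_lp_l\epsilon_l=\epsilon_{\mathcal T}$. Then

$$\mathbb E\mathcal L(f)\le2\sum_lp_l\Big(\mathbb P\big(\mathrm{Bin}(T_2,p_l)\le1\big)+2\epsilon_l\Big).$$

For $Y\sim\mathrm{Bin}(T_2,p)$ we have $p\,\mathbb P(Y\le1)\le2p\,\mathbb E[(1+Y)^{-1}]\le2/T_2$. Put $r=\sqrt{k\log(8/\epsilon)/2}$. By Hoeffding's inequality, the levels with $|l-k/2|>r$ have total mass at most $\epsilon/4$. Hence

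$$\mathbb E\mathcal L(f)\le\frac\epsilon2+\frac{4(2r+1)}{T_2}+4\epsilon_{\mathcal T}.$$

Take $T_2=\lceil8(2r+1)/\epsilon\rceil$. ∎

**Proof of Theorem B.3(c).** Take $\eta=1$ and put $u_t=w_t-\frac12t\gamma_kv$. The even part of $h_v$ is $-\mathbf 1\{\langle v,x\rangle=0\}$. On the set where $\langle v,x\rangle=0$, we have $\langle u_t,x\rangle=\langle w_t,x\rangle$. So (6) gives

$$\mathbb E\big[\langle u_t,u_{t+1}-u_t\rangle\mid w_t\big]=-\tfrac12\mathbb E_x\big[\mathbf 1\{\langle v,x\rangle=0\}\,|\langle w_t,x\rangle|\big]\le0 .$$

Also $\|u_{t+1}-u_t\|_2^2\le4d$. Thus $\mathbb E\|u_{T_1}\|_2^2\le d+4dT_1\le5dT_1$.

Multiply the weights by $2/(\gamma_kT_1)$. Each neuron then has $\mathbb E\|w_i-v\|_2^2\le40kd/T_1$. Lemma B.9 with $m=k+1$ bounds the expected loss by $O(k^4/T_2+k^3d/T_1)$. Since $k\le d$, the claim follows. ∎

#### B.3.2 Optimality

**Proof of Theorem B.3(d).** Draw $S$ uniformly. Fix the inputs and the learner's randomness, both of which are independent of $S$. The learner then has at most $2^N$ possible outputs.

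Distinct parities disagree on half of the cube, so each output has loss below $1/4$ for at most one $S$. The success probability is therefore at most $2^N/\binom dk$. ∎

#### B.3.3 One-shot distillation

For $j\in S$, define the *window* $J_j=\{j\}\cup B_j$, and put

$$F_j(\theta;w)=|\sin\theta w_j|\prod_{i\in B_j}|\cos\theta w_i|,\qquad I_j(w)=\int_0^KF_j(\theta;w)^{k-1}\,\frac{d\theta}\theta,\qquad\Delta=10L^2\Big(\frac{kL}{\sqrt n}\Big)^{k-1}.$$

Note that $T_*\Delta^2=O(1/\log d)$. Call window $j$ *good* at time $t$ if $I_j(\bar w_t)\le0.9\Delta$ and $Q_{B_j}(\bar w_t)\le d^{-k}$. This property depends only on $w_{t,J_j}$.

**Lemma B.10.** *For a regular schedule and fixed $j,t$, the event that window $j$ is not good at time $t$ is negligible under $\mathbb P_0$.*

*Proof.* Lemma B.7 handles $Q_{B_j}$. For $I_j$, we first show that under $\mathbb P_0$, for all $p\ge2$ and $\theta>0$,

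$$\|F_j(\theta;\bar w_t)\|_p\le p\min(\theta,n^{-1/2}). \tag{7}$$

Condition on the gates, normalize $\|\beta_t\|_2=1$, and drop the index $t$. One coordinate has the law of

$$W=\beta_0g_0+\sum_{s:\alpha_s=1}\beta_s\xi_s,$$

where $g_0$ is standard Gaussian and the $\xi_s$ are independent signs. Khintchine's inequality gives $\|F_j\|_p\le\theta\|W\|_p\le\theta p$.

For the other bound, write $\theta\beta_s=\frac\pi2n_s+r_s$ with $n_s\in\mathbb Z$ and $|r_s|\le\pi/4$. Put

$$Z=\theta\beta_0g_0+\sum_{s:\alpha_s=1}r_s\xi_s,\qquad V=\mathbb EZ^2.$$

Then $\mathbb E\cos2Z=e^{-2\theta^2\beta_0^2}\prod_s\cos2r_s$ lies in $[0,e^{-2V}]$. Moreover, $\theta W-Z$ is $\pi/2$ times an integer whose parity does not depend on the $\xi_s$. There are two cases.

- If this integer is odd, then $\mathbb E\cos^2\theta W=\mathbb E\sin^2Z\le1/2$.
- If it is even, then $\mathbb E\cos^2\theta W\le e^{-\min(V,1)/3}$ by (3). Also $\|\sin\theta W\|_p=\|\sin Z\|_p\le\min(1,\sqrt{pV})$.

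Let $V'=1$ in the first case and $V'=\min(V,1)$ in the second. Independence of the coordinates and $|\cos|^p\le\cos^2$ give

$$\|F_j\|_p\le\sqrt{pV'}\,e^{-nV'/(3p)}\le p/\sqrt n,$$

where the last step uses $\sqrt{3u}\,e^{-u}\le1$. Averaging over the gates proves (7).

Now apply Minkowski's integral inequality, and then (7) with $p=(k-1)L$:

$$\|I_j\|_L\le\Big(\frac{kL}{\sqrt n}\Big)^{k-1}\big(1+\log(K\sqrt n)\big)\le0.3\Delta .$$

By Markov's inequality, $\mathbb P_0(I_j>0.9\Delta)\le3^{-L}$. ∎

**Proof of Theorem B.3(e).** The run agrees with the run on true labels except with probability $(T_1+T_2)\epsilon_{\mathcal T}$. We may therefore assume that the labels are true.

**Step 1: all windows stay good.** Suppose all windows are good at time $t$. Fix $j\in S$ and let $I=[d]\setminus J_j$, the union of the other $k-1$ windows. By Lemma B.6 and Hölder's inequality, for every $b$,

$$\Big|\mathbb E\big[\chi_{S\setminus j}(z)\operatorname{sgn}(b+\langle\bar w_{t,I},z_I\rangle)\big]\Big|\le\prod_{l\in S\setminus j}I_l(\bar w_t)^{1/(k-1)}+3d^{-k}\le\Delta. \tag{8}$$

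Since $b$ is arbitrary, (8) also holds for every positive multiple of $\bar w_t$. In particular, $\mu_{J_j}(w_t)\le\Delta$.

Let $\tau$ be the first time that some window is not good. By Lemma B.5 with $p=2$,

$$\mathbb P(\tau\le T_1)\le\sum_{t\le T_1}\sum_{j\in S}e^{T_1\Delta^2}\,\mathbb P_0(\text{window $j$ is not good at time }t)^{1/2}.$$

By Lemma B.10, this is negligible.

**Step 2: the pruned student.** Let $E_j$ be the event that $\|w_{t,J_j}\|_\infty\ge R$ for some $t\le T_1$, and that at the first such time coordinate $j$ has the largest magnitude in $J_j$. Under $\mathbb P_0$ the coordinates are exchangeable, so $\mathbb P_0(E_j)\le1/n$. Lemma B.5 with $p=\log d$ and Step 1 give $\mathbb P(E_j)=O(1/d)$.

If a neuron prunes to support $S$, its largest weight at freezing has some index $j\in S$, and $E_j$ occurs. So with probability $1-O(m/d)$, every remaining neuron ignores some coordinate of $S$. In that case $\mathbb E[yf(x)]=0$ for all biases and output weights, and $\mathcal L(f)\ge1$.

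**Step 3: the plain student.** Outside a negligible event, (8) holds at time $T_1$ for all $m=d^{O(1)}$ neurons. For one neuron, fix $j\in S$ and write $\langle w,x\rangle+b=w_jx_j+U$. Averaging over $x_j$ gives

$$\mathbb E\big[y\,\sigma(w_jx_j+U)\big]=\frac14\int_{-w_j}^{w_j}\mathbb E\big[\chi_{S\setminus j}(x)\operatorname{sgn}(u+U)\big]\,du .$$

Condition on $x_{B_j}$ and apply (8). The integral expression is then at most $\Delta\|w\|_2$ in magnitude. Consequently, for all biases and output weights,

$$\mathcal L(f)\ge1-\Delta\sum_i|a_i|\,\|w_i\|_2. \tag{9}$$

A second-stage step increases $\|a\|_2^2$ by at most $2\eta_2+\eta_2^2\|\phi(x)\|_2^2$. Since $\mathbb E\|\phi\|_2^2\le\sum_i(\|w_i\|_2^2+b_i^2)\le1/\eta_2$, every iterate has $\mathbb E\|a\|_2^2\le3\eta_2T_2$, and so does their average.

By Cauchy–Schwarz, the term subtracted in (9) has mean at most $\Delta\sqrt{3T_2}=o(1)$. Markov's inequality completes the proof. ∎

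It remains to check that the usual forms of SGD have regular schedules.

**Lemma B.11.** *Let $T_1\le d^k$, with any batch size and step sizes at most $e^L$. For large $d$, the schedule is regular in each of these cases:*

1. *arbitrary deterministic step sizes and heavy-ball momentum in $[0,1]$, without weight decay;*
2. *a constant step size without momentum, where each update multiplies the old weights by a fixed $q\in[1/d,1)$.*

*Proof.* In the first case $\beta_{t,0}=1$ and $|\beta_{t,s}|\le te^L$. So condition 1 of Definition B.2 holds.

In the second case, let $\eta'$ be the step size divided by the batch size. After $N$ updates, $\beta_{t,0}=q^N$, and the other nonzero coefficients take the values $\eta'q^i$ for $0\le i<N$.

Suppose condition 1 fails. Then $\|\beta_t\|_2\le2\sqrt t\,\eta'$ and $q^N<(3d)^{-L}$. Let $r$ be the least integer with $q^r\le1/3$, so that $q^r\ge1/(3d)$. The exponents $0,r,\dots,(L-1)r$ are all below $N$. Their coefficients differ pairwise by factors of at least 3, and each is at least $(3d)^{-L}\eta'\ge\omega\|\beta_t\|_2$. So condition 2 holds. ∎
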